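# Jamming in Anderson Accelerated Feasible Sequential Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible Sequential Linear Programming (FSLP) and its Anderson accelerated version AA($d$)-FSLP keep a step only if the outcome of the feasibility iterations passes a projection ratio test. The test is meant to secure global convergence. This paper asks whether it can prevent convergence, and shows that it can, at every memory depth $d$. There is an open set of problems, strongly regular at every feasible point, on which the exactly feasible method converges to a non-stationary point from suitable starts. On a second, polynomial problem this happens from almost every start in an open set. There, a feasibility tolerance $\sigma>0$ only turns the failure into a delay of $\Omega(\sigma^{-1/2})$ outer iterations. The defect is then removed by tightening the variable bounds of the inner linear programs and the box to which the Anderson iterates are clipped. The resulting method converges globally and needs $O(\varepsilon^{-2})$ outer iterations, without strong regularity and without a bound on the Anderson coefficients.

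## 1. Introduction

Solvers with feasible iterates are attractive in real-time control because they can be interrupted at any time. Wright and Tenny (2004) gave a trust-region framework for such solvers, in which each step is moved back to the feasible set by a comparatively short correction. Bock et al. (2007) computed corrections from constraint values alone, with a frozen Jacobian. Kiessling et al. (2022a) combined these ideas with linear programs (LPs) to obtain FSLP. Kiessling et al. (2022b) applied the acceleration of Anderson (1965) to its inner iterations and observed that longer steps are accepted.

Both FSLP papers assert global convergence. Theorem 1 of the first states that limit points satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) are KKT points, and Remark 2 of the second extends this to AA($d$)-FSLP. The argument is that, at each feasible point, strong regularity makes the projection ratio test succeed once the trust-region radius is small enough. However, the required radius depends on the point. Kiessling et al. (2024) showed by examples that infeasible subproblems and large dimensions can force small radii, and responded by relaxing feasibility. It does not seem to have been asked whether the test itself can drive the radius to zero away from a solution.

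Convergence to non-stationary points, or *jamming*, is known for gradient methods under constraints (Wolfe, 1972) and for interior-point methods (Wächter and Biegler, 2000; Leyffer, 2005). In this paper, we show that FSLP jams by a mechanism of its own. The second-order change in the constraint residual sends the LP solution to the other end of a long edge along which the cost is almost constant. The fixed point of the inner iterations then fails the test, so computing it faster cannot help. We also give a modification that provably cannot jam. The framework of Wright and Tenny is not contradicted: short corrections exist in our examples, but the feasibility iterations do not produce them.

Section 2 recalls the algorithm. Section 3 proves the two jamming results. Section 4 presents the modified inner iterations and their convergence, and Section 5 concludes.

## 2. Feasible Sequential Linear Programming

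### 2.1 Notation & Problem Formulation

We consider
$$
\min_{w\in\mathbb R^n}\ c^\top w\quad\text{s.t.}\quad G(w)=0,\quad Aw+b\le 0, \tag{1}
$$
where $G$ is twice continuously differentiable. The feasible set is $\mathcal F$, and infeasibility is measured by
$$h(w)=\|G(w)\|_\infty+\|[Aw+b]^+\|_\infty .$$
We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_\infty(w,\Delta)$ for the closed maximum-norm ball, and $\mathbf 1$ for a vector of ones. The trust region covers all variables, that is, $P_y=I$ in the notation of Kiessling et al. (2022b). Two-sided bounds are allowed, as in their test problem, so no rank condition is placed on $A$.

### 2.2 Outer Iterations

Let $\hat w$ be the current iterate, $J$ the Jacobian of $G$ at $\hat w$, and $\Delta\in(0,1]$ the radius. For a point $w'$, put $\delta(w')=G(w')-J(w'-\hat w)$. The parametric linear program $\mathrm{PLP}(w')$ is
$$
\min_w\ c^\top w\quad\text{s.t.}\quad \delta(w')+J(w-\hat w)=0,\quad Aw+b\le0,\quad \|w-\hat w\|_\infty\le\Delta. \tag{2}
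$$
An outer iteration computes a solution $\bar w$ of $\mathrm{PLP}(\hat w)$ and stops if $c^\top\bar w=c^\top\hat w$. Otherwise it calls an inner procedure. This procedure either fails or returns a point $\tilde w$ that passes the *projection ratio test*
$$
\|\tilde w-\bar w\|<\tfrac12\|\bar w-\hat w\|. \tag{3}
$$
The point is accepted if the *reduction ratio* $c^\top(\hat w-\tilde w)/c^\top(\hat w-\bar w)$ exceeds a fixed $\eta_0\in(0,\frac14)$. With the factors and thresholds used by Kiessling et al. (2022a,b), the next radius is

- $\frac14\|\bar w-\hat w\|_\infty$, if the procedure fails or the reduction ratio is below $\frac14$;
- $\min\{2\Delta,1\}$, if the reduction ratio exceeds $\frac34$ and $\|\bar w-\hat w\|_\infty=\Delta$;
- $\Delta$, otherwise.

### 2.3 Inner Iterations

Let $w_0=\hat w$ and $w_1=\bar w$, and let $\Phi(w')$ be the computed solution of $\mathrm{PLP}(w')$. The plain inner iteration is $w_{l+1}=\Phi(w_l)$. AA($d$) instead forms
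$$
\check w_{l+1}=\sum_{j=\max\{0,l-d\}}^{l}\alpha_j\Phi(w_j), \tag{4}
$$
where the $\alpha_j$ minimize $\|\sum_j\alpha_j(\Phi(w_j)-w_j)\|$ subject to $\sum_j\alpha_j=1$. It then clips $\check w_{l+1}$ to the trust region. The existing analysis of both versions rests on the following hypothesis.

**Assumption 1 (Strong regularity).** For each $\hat w\in\mathcal F$ there are $L_1,L_2,\bar\Delta>0$ such that, for $\Delta\le\bar\Delta$, the solution of (2) is an $L_1$-Lipschitz function of $\delta$ on the ball $\|\delta\|\le L_2\Delta$.

Our negative results use only the following properties of the inner procedure.

**Definition 1.** An inner procedure is *admissible with tolerance* $\sigma\ge0$ if it returns $\bar w$ whenever $h(\bar w)\le\sigma$, and if every returned point $\tilde w$ solves $\mathrm{PLP}(w')$ for some $w'$, has $h(\tilde w)\le\sigma$, and satisfies (3). It *solves contractions* if there is a $\kappa\in(0,\frac13)$ such that it returns the fixed point of $\Phi$ whenever $\Phi$ is uniquely defined and $\kappa$-Lipschitz on the trust region.

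For $\sigma=0$, a returned point has $\delta(\tilde w)=\delta(w')$, so it solves $\mathrm{PLP}(\tilde w)$. This is the setting of the theory in Kiessling et al. (2022a,b), where $\tilde w$ is the fixed point reached by the plain or accelerated iteration. For $\sigma>0$, the definition covers the plain iteration, and it covers AA($d$) when the stopping test is applied to the LP solutions $\Phi(w_l)$.

The plain iteration solves contractions. So does AA($d$) with uniformly bounded coefficients, by the estimate in Theorem 2 of Kiessling et al. (2022b).

## 3. Jamming

### 3.1 An Open Set of Strongly Regular Problems

Let $w=(x,v,t)\in\mathbb R^6$ with $x=(u,y,z,p)$, and define
$$
q(x)=3u^2+(y+z)^2-u(y-z),\qquad \psi(x)=4u+y+z .
$$
For a small $\omega>0$, consider
$$
\begin{aligned}
\min\quad&-8u-y-z-p+t\\
\text{s.t.}\quad& v-\tfrac16(5u-y-z)-q(x)=0,\qquad t-p(y-z)=0,\\
&\psi(x)\le0,\qquad u,y,z\ge-\omega,\qquad |p|\le\omega,\qquad |v|,|t|\le1 .
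\end{aligned}\tag{5}
$$
An *$\eta$-perturbation* of (5) is a problem (1) with the same inequalities whose $c$ and $G$ differ from those of (5) by at most $\eta$. Here $G$ is measured in $C^2([-2,2]^6)$.

**Theorem 1 (Jamming persists under perturbation).** *There are $\omega,\eta,\rho_0>0$ such that every $\eta$-perturbation of (5) has the following properties.*

1. *The feasible set is compact and LICQ holds on it. There is exactly one KKT point, and it is fully determined by the active constraints.*
2. *Assumption 1 holds with $L_1,L_2$ independent of $\hat w$. The LPs occurring in it have unique, nondegenerate, strictly complementary solutions.*
3. *There are feasible points $w(\rho)$, $0\le\rho\le\rho_0$, depending continuously on $\rho$, such that $w(0)$ is not a KKT point and the following holds. Let the inner procedure be admissible with tolerance $0$ and solve contractions. Started at $w(\rho)$, $\rho>0$, with radius $\rho/2$, the method alternates between accepted and rejected steps and visits $w(2^{-j}\rho)$, $j=0,1,2,\dots$*

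*Proof.* For small $\eta$ and $x$ in a fixed neighborhood of $0$, the equation $G=0$ has a unique solution $(v,t)=(V(x),T(x))$ in $[-1,1]^2$. Put $F(x)=c^\top(x,V(x),T(x))$. By the implicit function theorem, $V,T,F$ are within $O(\eta)$ in $C^2$ of their counterparts for (5).

The inequalities confine $x$ to a product of a simplex and an interval, of size $O(\omega)$. For small $\omega$ the bounds on $v,t$ are inactive. This gives compactness and LICQ.

Let $\hat w\in\mathcal F$ have $x$-part $\hat x$, and write $w-\hat w=(s,s_v,s_t)$ with $s=(s_u,s_y,s_z,s_p)$. The equations in (2) become
$$
s_v=\nabla V(\hat x)^\top s+\beta_1,\qquad s_t=\nabla T(\hat x)^\top s+\beta_2, \tag{6}
$$
where $\beta$ is a uniformly bounded linear function of $\delta$. Up to a constant, the cost is $\nabla F(\hat x)^\top s$. After division by $\Delta$, the LP is therefore a perturbation of size $O(\|\hat x\|+\eta+\|\delta\|/\Delta)$ of
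$$
\min\ -8s_u-s_y-s_z-s_p\quad\text{s.t.}\quad \|s\|_\infty\le1,\quad \tfrac16|5s_u-s_y-s_z|\le1, \tag{7}
$$
together with the scaled inequalities of (5). The trust-region bound on $s_t$ is inactive.

*Step 1: regularity.* Suppose that no inequality inactive at $\hat w$ can be reached within the trust region. Then only the homogeneous versions of the active inequalities are added to (7).

At the solution, $s_p$ takes its largest allowed value, $1$ or $0$. If $\psi(\hat x)<0$, then $s_u=s_y=s_z=1$. If $\psi(\hat x)=0$, write the cost as $-2\psi(s)+s_y+s_z-s_p$. Then $s_y$ and $s_z$ take their smallest allowed values, $-1$ or $0$, and $s_u=-(s_y+s_z)/4$. The value $s_u=0$ occurs only when $\hat u=\omega/2$, where the lower bound on $u$ is inactive.

In every case the last expression in (7) is at most $\frac34$. Exactly four constraints are active, and they are independent with positive multipliers. There are finitely many cases, so the same bases remain optimal and nondegenerate when $\omega$, $\eta$ and $\|\delta\|/\Delta$ are below a fixed threshold. Hence $s$ does not depend on $\delta$, and (6) proves part 2.

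For $\delta=0$ the step vanishes only at the vertex $\hat x=(\omega/2,-\omega,-\omega,\omega)$. This completes part 1. From now on $\omega$ is fixed.

*Step 2: the limit point.* Define
$$
a=(1,-\tfrac12,-\tfrac12,1),\qquad e=(0,1,-1,0),\qquad f=(1,-2,-2,0),
$$
and consider the four equations
$$
\psi(x)=0,\qquad \nabla V(x)^\top e=0,\qquad \nabla V(x)^\top a=1,\qquad \nabla F(x)^\top e=0. \tag{8}
$$
For (5) they read
$$
4u+y+z=0,\qquad -2u=0,\qquad 6u-(y-z)-2(y+z)=0,\qquad 2p=0 .
$$
This linear system is nonsingular. Hence (8) has a solution $x^*=O(\eta)$ for each $\eta$-perturbation. For small $\eta$, only $\psi\le0$ is active at $x^*$, so $x^*$ is not the KKT point.

Let $w(\rho)$ be the feasible point with $x$-part $x^*-\rho\mathbf 1$. There $\psi=-6\rho$. Below, $\hat w=w(\rho)$, and $o(1)$ denotes quantities that tend to zero with $(\eta,\rho)$, uniformly over the perturbations.

*Step 3: the radius $\Delta=\rho/2$ is accepted.* No inequality can be reached within the trust region. On that region $\delta(\cdot)$ is $O(\Delta^2)$ and has Lipschitz constant $O(\Delta)$. By Step 1, all PLP solutions have $s=\Delta\mathbf 1$, and $\Phi$ is $O(\Delta)$-Lipschitz. The procedure therefore returns the fixed point, which is $w(\rho/2)$. The reduction ratio is $1+O(\Delta)$, so the point is accepted and the radius doubles.

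*Step 4: the radius $\Delta=2\rho$ is rejected.* Consider the step to $\bar w$, or to a point $\tilde w$ that the procedure might return. In both cases $\delta=O(\Delta^2)$. The limiting LP is (7) with the added constraint $\psi(s)\le3$. Its cost equals $-4s_u-\psi(s)-s_p$, so its solution set is the segment $\{a+\theta e:|\theta|\le\frac12\}$. Since $s=0$ is strictly feasible, the scaled step under consideration is within $o(1)$ of this segment.

Thus the only constraints that can be active are $\psi\le0$, the upper trust-region bounds on $u,v,p$, and the lower trust-region bounds on $y,z$. Among these, the descent direction $(0,1,1,0)$ can be blocked only by $\psi\le0$. The descent direction $(-1,0,0,16)$ can be blocked only by the bound on $p$. Both constraints are therefore active, and
$$
s=\Delta(a+\theta e)-\tau f,\qquad \tau=\Delta-s_u\ge0,\qquad |\theta|\le\tfrac12+o(1).
$$
We have $\nabla q(-\mathbf 1)=(-6,-3,-5,0)$. Taylor expansion at $x^*$ and (8) give
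$$
\begin{aligned}
\nabla V(\hat x)^\top a&=1-(2+o(1))\rho, &\nabla V(\hat x)^\top e&=(2+o(1))\rho, &\nabla V(\hat x)^\top f&=\tfrac32+o(1),\\
&&\nabla F(\hat x)^\top e&=-(2+o(1))\rho, &\nabla F(\hat x)^\top f&=-4+o(1).
\end{aligned}
$$

For $\bar w$ we have $\beta=0$, and so
$$
s_v=\Delta-(2-2\theta+o(1))\rho\Delta-(\tfrac32+o(1))\tau<\Delta .
$$
The bound on $v$ is inactive. The direction $e$ lowers the cost, leaves $u,p,\psi$ unchanged and raises $y$. It must be blocked, which forces $s_z=-\Delta$. Hence
$$
(\bar w-\hat w)/\Delta=(1,0,-1,1,1,0)+o(1). \tag{9}
$$

For $\tilde w$, feasibility gives $s_v=V(\hat x+s)-V(\hat x)$. Since $q(-\mathbf 1+2a+2\theta e)-q(-\mathbf 1)=12-4\theta$, expansion at $x^*$ yields
$$
s_v=\Delta+(12-4\theta+o(1))\rho^2-(\tfrac32+o(1))\tau .
$$
As $s_v\le\Delta$, we must have $\tau>0$. This time the bound on $u$ is inactive. Let
$$\lambda=\frac{\nabla V(\hat x)^\top e}{\nabla V(\hat x)^\top f}=(\tfrac43+o(1))\rho .$$
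In the LP, the direction $-e+\lambda f$ leaves $v,p,\psi$ unchanged and raises $z$. Its cost is $-(\frac{10}3+o(1))\rho<0$. It must be blocked, which forces $s_y=-\Delta$. Hence
$$
(\tilde w-\hat w)/\Delta=(1,-1,0,1,1,0)+o(1). \tag{10}
$$
By (9) and (10), the projection ratio is $1/\sqrt2+o(1)$, contrary to (3). So the procedure fails, and the radius is divided by four.

Steps 3 and 4 show that the pair (iterate, radius) evolves as
$$
\big(w(\rho),\tfrac\rho2\big)\ \to\ \big(w(\tfrac\rho2),\rho\big)\ \to\ \big(w(\tfrac\rho2),\tfrac\rho4\big).
$$
Part 3 follows by induction. ∎

**Remark 1.** For (5) itself, no hypothesis on the Anderson coefficients is needed. There $\delta$ depends only on $x$, so in Step 3 both $\Phi(w_1)$ and $\Phi(w_2)$ equal the fixed point $w^\circ$. The first Anderson step gives $w^\circ-w_2=\alpha_0(w^\circ-w_1)$ with $\alpha_0=O(\Delta)$. The next least-squares problem therefore has value zero. Its solutions put no weight on $j=0$, because only that residual has a nonzero $x$-part. Thus $w_3=w^\circ$ for every $d\ge1$.

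**Remark 2.** The predicted reduction tends to zero along the run. A stopping test $|c^\top(\bar w-\hat w)|\le\sigma_{\rm outer}$ with any $\sigma_{\rm outer}>0$ therefore reports optimality near $w(0)$.

### 3.2 An Open Set of Starting Points

The runs in Theorem 1 start on a curve and require exact feasibility. The next example has neither restriction. Let $w=(u,v,y,z,t)$ and consider
$$
\min\ -u-v+3t\quad\text{s.t.}\quad v-u-y^2(1+z)=0,\quad t-y^2=0,\quad u\le1,\quad |z|\le1. \tag{11}
$$
The first equation has the form of a shooting constraint with states $u,v$ and controls $y,z$. On $\mathcal F$ the cost is $-2u+y^2(2-z)$. The level sets are bounded, LICQ holds, the optimal value is $-2$, and every KKT point has $u=1$.

The LPs have ties when $\hat y=0$. Assumption 1 holds if ties are broken lexicographically. Indeed, for fixed $\hat w$ the selected point is the unique minimizer of a fixed perturbed cost, and unique LP solutions are Lipschitz in the right-hand side (Mangasarian and Shiau, 1987). The next theorem does not depend on how ties are broken.

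**Theorem 2 (Jamming from almost every nearby start).** *Apply FSLP with an admissible inner procedure to (11). Let the initial point $\hat w_0\in\mathcal F$ satisfy $\|\hat w_0\|_\infty\le10^{-4}$, let $y_0$ be its $y$-component, and let $\Delta_0\le10^{-2}$.*

1. *Let $\sigma=0$, and suppose that $y_0/\Delta_0$ is not a dyadic rational. Then the path of the iterates has length at most $26|y_0|$ in the maximum norm. In particular, the iterates converge to a point that is not a KKT point.*
2. *Let $0<\sqrt\sigma\le\Delta_0/10$. Let $\Delta_\sigma$ be the largest number $2^{-j}\Delta_0$, $j\in\mathbb N$, not exceeding $\sqrt\sigma/6$, and suppose that $\nu=\operatorname{dist}(y_0/\Delta_\sigma,\mathbb Z)>0$. Then $\|\hat w_k\|_\infty\le10^{-2}$ for all $k\le c_0\nu\sigma^{-1/2}$, where $c_0>0$ is an absolute constant.*

For example, $y_0=\Delta_0/3$ gives $\nu=\frac13$ for every $\sigma$.

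*Proof.* We first study one iteration with
$$
\|\hat w\|_\infty\le10^{-2},\qquad \Delta\le10^{-2},\qquad \hat y\ne0,\qquad h(\hat w)\le\sigma\le0.006\,\Delta. \tag{12}
$$

*Step 1: returned points are accepted.* The inequalities of (11) are out of reach, and $\mathrm{PLP}(\hat w)$ is feasible by adjusting $v$ and $t$. Let $s$ be the step to $\bar w$ or to a returned point, and put $S=s_v-s_u$. For $\bar w$ the linearized equations give $|S|,|s_t|\le0.06\Delta$. For a returned point, $h(\tilde w)\le\sigma$ gives the same bounds.

The direction $(1,1,0,0,0)$ lowers the cost and lies in the kernel of $J$. Hence $\max\{s_u,s_v\}=\Delta$ and
$$
c^\top s=-2\Delta+|S|+3s_t. \tag{13}
$$
Within the LP that $s$ solves,
$$
S=\text{const}+2\hat y(1+\hat z)s_y+\hat y^2s_z,\qquad s_t=\text{const}+2\hat ys_y .
$$
Thus $(s_y,s_z)$ is a local minimizer of $|S|+6\hat ys_y$ on $[-\Delta,\Delta]^2$. Since $6>2(1+\hat z)$, it follows that
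$$
s_y=-\Delta\operatorname{sign}\hat y,\qquad\text{and}\qquad s_z=-\Delta\operatorname{sign}S\ \text{ if }S\ne0. \tag{14}
$$
By (13), the reduction ratio is at least $1.76/2.18>\frac34$. Each iteration therefore either accepts a step of length $\Delta$ and doubles the radius, or fails and divides the radius by four.

*Step 2: overshooting is rejected.* Suppose that
$$
\Delta\ge2.2|\hat y|\qquad\text{and}\qquad |\hat y|\Delta>12\sigma. \tag{15}
$$
For $\bar w$ we have $S\le\sigma-1.97|\hat y|\Delta<0$. A returned point would have
$$
S\ge0.98(\Delta-|\hat y|)^2-1.01\hat y^2-2\sigma\ge0.18|\hat y|\Delta-2\sigma>0 .
$$
By (14), the two points would differ by $2\Delta$ in $z$, whereas $\|\bar w-\hat w\|\le\sqrt5\Delta$. This violates (3), so the procedure fails.

*Step 3: arithmetic of the radii.* While (12) holds, all radii have the form $2^j\Delta_0$ with $j\in\mathbb Z$. If $\sigma=0$, then (14) shows that $\hat y$ never vanishes, and we put $\ell=0$.

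Let $\sigma>0$. Direct expansion gives $h(\bar w)\le2\Delta^2$, so the procedure cannot fail when $2\Delta^2\le\sigma$. All radii therefore exceed $\sqrt\sigma/6$. They satisfy $\sigma\le0.006\Delta$ and are multiples of $\Delta_\sigma$. By (14),
$$|\hat y|\ge\nu\Delta_\sigma>\nu\sqrt\sigma/12 .$$
We put $\ell=144\sqrt\sigma/\nu$.

In both cases, Step 2 shows that an accepted step with $\Delta>\ell$ has $\Delta<2.2|\hat y|$.

*Step 4: total length.* Let $D_0,D_1,\dots$ be the radii of the accepted steps, and let $Y_j$ be the value of $|\hat y|$ before the $j$th of them. Then $Y_{j+1}=|Y_j-D_j|$, and either $D_{j+1}=2D_j$ or $D_{j+1}\le D_j/2$. We distinguish three types of step.

- A step is *short* if $D_j\le1.5Y_j$. Then $Y_{j+1}-Y_j\le-D_j/3$.
- A step is *long* if it is not short and $D_j>2\ell$. Then $D_j<2.2Y_j$, so $Y_{j+1}-Y_j\le D_j/11$.
- Any other step is *tiny*. Then $Y_{j+1}-Y_j\le D_j\le2\ell$.

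The predecessor of a long step $j\ge1$ is short. To see this, note that $D_{j-1}\ge D_j/2>\ell$. If step $j-1$ were not short, we would have $1.5Y_{j-1}<D_{j-1}<2.2Y_{j-1}$, and so
$$\tfrac13D_{j-1}<Y_j<\tfrac6{11}D_{j-1}.$$
Then $D_j=2D_{j-1}$ would give $D_j>2.2Y_j$, and $D_j\le D_{j-1}/2$ would make step $j$ short. Both are impossible.

Let $\Sigma_{\rm s},\Sigma_{\rm l},\Sigma_{\rm t}$ be the sums of the radii of each type among the first $N$ accepted steps. We have shown
$$
\Sigma_{\rm l}\le2\Sigma_{\rm s}+2.2Y_0,\qquad 0\le Y_0-\tfrac13\Sigma_{\rm s}+\tfrac1{11}\Sigma_{\rm l}+\Sigma_{\rm t}.
$$
These give $\Sigma_{\rm s}\le\frac{33}5(1.2Y_0+\Sigma_{\rm t})$, and hence
$$
\sum_{j<N}D_j\le26Y_0+21\Sigma_{\rm t}\le26|y_0|+42N\ell. \tag{16}
$$
While this sum is at most $5\cdot10^{-3}$, the first two conditions in (12) hold up to and including the next accepted step. So (16) holds by induction as long as $42N\ell\le2.4\cdot10^{-3}$. For $\ell=0$ this proves part 1, and for $\ell=144\sqrt\sigma/\nu$ it proves part 2. ∎

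## 4. Inner Iterations with Move Limits

In both examples, the inner LP moves a distance of order $\Delta$ for a negligible gain, and the test then discards the result. The remedy is to impose the restriction inside the LP. Move limits are a classical device in sequential linear programming (Griffith and Stewart, 1961). Here they shrink geometrically during the inner iterations:
$$
R_l=2^{-l-3}\,\|\bar w-\hat w\|/\sqrt n .
$$

**Algorithm 1: AA($d$) inner iterations with move limits**

Set $w_0=\hat w$ and $w_1=w_0^+=\bar w$. For $l=1,2,\dots$:

1. If $h(w_l)\le\sigma$, return $w_l$.
2. Solve $\mathrm{PLP}(w_l)$ with the additional bounds $\|w-w_l\|_\infty\le R_l$. If this LP is infeasible, fail. Otherwise let $w_l^+$ be any solution.
3. Form the point (4) with $w_j^+$ in place of $\Phi(w_j)$. Obtain $w_{l+1}$ by clipping it to the box $\mathcal B_\infty(\hat w,\Delta)\cap\mathcal B_\infty(w_l^+,\Delta R_l)$.

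If $\sigma=0$ and the loop does not stop, return $\lim_l w_l$.

The LPs keep their size, matrix and cost vector, and each inner iteration evaluates $G$ once. Since $\|w_{l+1}-w_l\|_\infty\le2R_l$, the limit exists, and the projection ratio is at most $\frac14$ by construction.

**Assumption 2.** The initial point $\hat w_0$ is feasible. For some $\sigma_0>0$, the set $\{w:h(w)\le\sigma_0,\ c^\top w\le c^\top\hat w_0\}$ is bounded. MFCQ holds on its feasible part $K$.

Assumption 1 controls how the *solution* of (2) moves. We need only control its *feasible set*. The next lemma is a trust-region version of the stability argument of Robinson (1975).

**Lemma 1.** *Under Assumption 2, there are a bounded neighborhood $U$ of $K$ and constants $\mu,L>0$ such that the following hold for $\hat w\in U$ and $0<\Delta\le1$.*

1. *If $\|r\|_\infty\le\mu\Delta$, there is an $s$ with $\|s\|_\infty\le\Delta$, $Js=r$ and $A(\hat w+s)+b\le(h(\hat w)-\mu\Delta)\mathbf 1$.*
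2. *If $w\in\mathcal B_\infty(\hat w,\Delta)$ and $h(\hat w),h(w),L\Delta^2\le\mu\Delta/4$, then $\mathrm{PLP}(w)$ has a feasible point $w'$ with $\|w'-w\|_\infty\le8h(w)/\mu$.*

*Proof.* At $w^\circ\in K$, MFCQ gives a Jacobian of full row rank and a vector $s^\circ$ in its kernel with $\|s^\circ\|_\infty\le\frac12$ and $A(w^\circ+s^\circ)+b<0$. For $\hat w$ near $w^\circ$ and small $r$, the vector $s=s^\circ+J^\dagger(r-Js^\circ)$ satisfies $Js=r$ and $\|s\|_\infty\le1$. It also keeps the inequalities uniformly strict. A finite cover of $K$ gives $U$ and $\mu$ such that $A(\hat w+s)+b\le-\mu\mathbf 1$ for all $\|r\|_\infty\le\mu$. Scaling $s$ by $\Delta$ proves part 1.

Choose $L$, uniformly in $\hat w\in U$ and $\Delta\le1$, so that all $w,w'$ in the trust region satisfy
$$
|h(w')-h(w)|\le L\|w'-w\|_\infty,\qquad \|G(w')-G(w)-J(w'-w)\|_\infty\le L\Delta\|w'-w\|_\infty. \tag{17}
$$
For part 2 we may assume $h(w)>0$. Put
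$$\theta=\frac{4h(w)}{\mu\Delta}\le1,\qquad r=J(w-\hat w)-G(w)/\theta .$$
By (17), $\|r\|_\infty\le h(w)+h(\hat w)+L\Delta^2+\mu\Delta/4\le\mu\Delta$. Take $s$ from part 1 and set $w'=(1-\theta)w+\theta(\hat w+s)$. This point lies in the trust region and satisfies $J(w'-w)=-G(w)$. Moreover,
$$Aw'+b\le\big(h(w)-\tfrac34\theta\mu\Delta\big)\mathbf 1\le0,\qquad \|w'-w\|_\infty\le2\theta\Delta=8h(w)/\mu .\qquad ∎$$

**Lemma 2.** *Let $\hat w\in U$ and $M=16\sqrt n\,L$. Every iterate $w_l$, $l\ge1$, of Algorithm 1 satisfies $h(w_l)\le M\Delta R_l$. If $\Delta\le\mu/(8M)$ and $h(\hat w)\le\mu\Delta/4$, the algorithm does not fail, and*
$$
c^\top\tilde w\le c^\top\bar w+C_0\Delta^2,\qquad C_0=\|c\|_1(1+8M/\mu).
$$

*Proof.* By (17), $h(w_1)\le L\Delta\|\bar w-\hat w\|_\infty\le M\Delta R_1$. Likewise $h(w_l^+)\le L\Delta R_l$, and the clipping gives
$$h(w_{l+1})\le2L\Delta R_l\le M\Delta R_{l+1}.$$
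Under the additional hypotheses, Lemma 1 provides a feasible point of $\mathrm{PLP}(w_l)$ within $8M\Delta R_l/\mu\le R_l$ of $w_l$. So the LP in step 2 is feasible. Comparing $w_l^+$ with this point and using the clipping again gives
$$c^\top(w_{l+1}-w_l)\le C_0\Delta R_l .$$
Summation finishes the proof, since $\sum_lR_l\le\Delta$. ∎

Let $\chi(\hat w)$ be the predicted reduction $c^\top(\hat w-\bar w)$ for radius $1$. On $\mathcal F$, it vanishes exactly at the KKT points.

**Theorem 3 (Global convergence).** *Let Assumption 2 hold, and run the outer iterations with Algorithm 1. There is a constant $C$, independent of the depth $d$ and of the choice among LP solutions, with the following properties.*

1. *Let $0<\varepsilon\le1$ and $0\le\sigma\le\varepsilon^2/C$. An iterate with $h\le\sigma$ and $\chi\le\varepsilon$ is reached within $C\varepsilon^{-2}$ outer iterations. If $\sigma>0$, each of them uses at most $\log_2(C/\sigma)$ constraint evaluations.*
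2. *If $\sigma=0$, the method stops at a KKT point or all its limit points are KKT points.*

*Proof.* Put
$$C_1=\max\{8M/\mu,\ \|c\|_1,\ 4C_0,\ 1/\Delta_0\},\qquad \Delta_\varepsilon=\varepsilon/(4C_1).$$
We show by induction that, while $\chi>\varepsilon$, the cost does not increase and $\Delta\ge\Delta_\varepsilon$. For large $C$, Assumption 2 then keeps the iterates in $U$, and $h(\hat w)\le\sigma\le\mu\Delta/4$.

Let $s_1$ be the LP step for radius $1$. By Lemma 1, there is a step $s_0$ that satisfies the linearized constraints and has $\|s_0\|_\infty\le\sigma/\mu$. With $\lambda=\Delta-\sigma/\mu$, the step $\lambda s_1+(1-\lambda)s_0$ is feasible for radius $\Delta$. For large $C$ this gives
$$
c^\top(\hat w-\bar w)\ge(\Delta-\sigma/\mu)\varepsilon-\|c\|_1\sigma/\mu\ge\varepsilon\Delta/2. \tag{18}
$$

If $\Delta\le\varepsilon/C_1$, Lemma 2 and (18) give a reduction ratio of at least $\frac12$, so the radius is not reduced.

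If $\Delta>\varepsilon/C_1$, then $\|\bar w-\hat w\|_\infty\ge\varepsilon/C_1$. This is clear when the step reaches the boundary of the trust region. Otherwise $\bar w$ is also optimal for radius $1$, and $\varepsilon<\|c\|_1\|\bar w-\hat w\|_\infty$. The next radius is therefore at least $\Delta_\varepsilon$, which completes the induction.

Every iteration with reduction ratio at least $\frac14$ lowers the cost by at least $\varepsilon\Delta_\varepsilon/8$. There are $O(\varepsilon^{-2})$ such iterations, and each at most doubles the radius. Every other iteration divides the radius by at least four. Since $\Delta\ge\Delta_\varepsilon$, there are $O(\varepsilon^{-2})$ of these as well. The evaluation count follows from $h(w_l)\le M2^{-l-3}$. This proves part 1.

For part 2, suppose that a limit point $w^\circ$ is not a KKT point. By MFCQ, there is a descent step at $w^\circ$ that satisfies the linearized equations and satisfies all inequalities strictly. Correcting it as in Lemma 1 shows that $\chi>\varepsilon$ on $\mathcal F\cap\mathcal B_\infty(w^\circ,2\gamma)$, for some $\varepsilon\in(0,1]$ and $\gamma>0$.

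The first inequality in (18), with $\sigma=0$, shows that each accepted step from this ball lowers the cost by at least $\eta_0\varepsilon\|\tilde w-\hat w\|_\infty$. The costs decrease to $c^\top w^\circ$. Choose an iterate within $\gamma$ of $w^\circ$ whose cost exceeds $c^\top w^\circ$ by less than $\eta_0\varepsilon\gamma$. All later iterates then stay in $\mathcal B_\infty(w^\circ,2\gamma)$. This contradicts part 1, applied from that iterate. ∎

**Remark 3.** Problems (5) and (11) satisfy Assumption 2. In particular, on (11) the modified method leaves the box of Theorem 2 after a number of outer iterations that stays bounded as $\sigma\to0$. The order $\varepsilon^{-2}$ is the one known for other first-order methods with nonlinear constraints (Cartis et al., 2014).

**Remark 4.** At a point where Assumption 1 holds, the plain inner steps satisfy $\|w_{l+1}-w_l\|\le(C'\Delta)^l\|\bar w-\hat w\|$ for some constant $C'$. For small $\Delta$ they respect the move limits. So the modification does not restrict the plain iteration in the regime covered by the earlier local theory.

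## 5. Conclusion

The projection ratio test can make FSLP converge to a non-stationary point, whatever the depth of the Anderson acceleration. Neither pointwise strong regularity nor a small perturbation of the cost and the equality constraints rules this out. A positive feasibility tolerance can leave a delay that is unbounded as the tolerance decreases. Enforcing the test through move limits gives global convergence under MFCQ and a bounded level set.

Theorem 1 is robust with respect to the problem, and Theorem 2 with respect to the starting point. Whether a single example can be robust in both respects is not settled here. The practical performance of Algorithm 1 has not been tested.

## References

Anderson, D.G. (1965). Iterative procedures for nonlinear integral equations. *J. ACM*, 12, 547–560.

Bock, H.G., Diehl, M., Kostina, E., and Schlöder, J.P. (2007). Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time PDE-Constrained Optimization*. SIAM.

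Cartis, C., Gould, N.I.M., and Toint, Ph.L. (2014). On the complexity of finding first-order critical points in constrained nonlinear optimization. *Math. Program.*, 144, 93–106.

Griffith, R.E. and Stewart, R.A. (1961). A nonlinear programming technique for the optimization of continuous processing systems. *Management Sci.*, 7, 379–392.

Kiessling, D., Zanelli, A., Nurkanović, A., Gillis, J., Diehl, M., Zeilinger, M., Pipeleers, G., and Swevers, J. (2022a). A feasible sequential linear programming algorithm with application to time-optimal path planning problems. arXiv:2205.00754.

Kiessling, D., Pas, P., Astudillo, A., Patrinos, P., and Swevers, J. (2022b). Anderson accelerated feasible sequential linear programming. arXiv:2212.02718.

Kiessling, D., Vanaret, C., Astudillo, A., Decré, W., and Swevers, J. (2024). An almost feasible sequential linear programming algorithm. arXiv:2401.13840.

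Leyffer, S. (2005). The penalty interior-point method fails to converge. *Optim. Methods Softw.*, 20, 559–568.

Mangasarian, O.L. and Shiau, T.-H. (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 25, 583–595.

Robinson, S.M. (1975). Stability theory for systems of inequalities. Part I: Linear systems. *SIAM J. Numer. Anal.*, 12, 754–769.

Wächter, A. and Biegler, L.T. (2000). Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88, 565–574.

Wolfe, P. (1972). On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16, 407–411.

Wright, S.J. and Tenny, M.J. (2004). A feasible trust-region sequential quadratic programming algorithm. *SIAM J. Optim.*, 14, 1074–1105.
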